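# Feasibility of Rigid Formation Tracking under Sensing Range Constraints in the Plane: Polynomial with Two Leaders, PSPACE-Complete with Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the complexity of deciding whether range-limited robots can reach a prescribed rigid formation while their sensing graph stays bearing rigid. The robots are fully actuated points in an obstacle-free plane, the leaders share a constant velocity, and links may appear and disappear freely. With two leaders, we classify the mutually reachable configurations completely and obtain a polynomial-time test. With three leaders, the problem is PSPACE-complete, and there are feasible instances with $n$ robots in which every rigidity-preserving maneuver has length at least $2^{n^c}$, for a constant $c>0$.

## 1 Introduction

Robots without global positioning can locate themselves from inter-agent bearings when their sensing graph, anchored at a few leaders, is bearing rigid [2]. If the sensing range is limited, this graph changes as the robots move. Rigidity can then be lost through a broken link or a degenerate geometry.

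Several controllers prevent such a loss. Some keep a rigidity eigenvalue positive, for the whole network [3, 4] or for subnetworks [5]. Saharsh and Jagtap [1] ask for more: the team should converge to a prescribed formation and stay rigid, with rigidity assumed only at the initial time. Their controller keeps each follower within range of two assigned references and off the line through them. Related two-reference certificates are used to acquire rigidity in [6, 7]. These works give sufficient conditions for particular controllers. They do not determine when the task can be carried out at all.

We answer this question for planar point robots, allowing arbitrary controllers and arbitrary changes of the sensing graph. Our contributions are as follows.

1. **Two leaders (Theorem 1).** If there is at least one follower more than rigidity requires, every rigid formation is reachable from every other. With the minimum number of followers, reachability is decided by hop distances and at most seven signs.
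2. **Three leaders (Theorem 2).** Feasibility is PSPACE-complete, and the shortest maneuver can have length at least $2^{n^c}$. If the number of leaders may grow, this remains true when the leaders form a rigid subgraph, as assumed in [1].

The main step shows that the requirement to stay rigid can by itself confine all followers to a taut web hanging from three points. The singular positions of the web then act as logical constraints.

## 2 Problem Formulation

*Notations.* We write $p_{ij}=p_j-p_i$, and $u\parallel w$ means that $u,w\in\mathbb R^2$ are linearly dependent. The vector $u^\perp$ is $u$ rotated by a right angle.

### 2.1 System Description

There are $n$ agents, of which $n_l\ge2$ are leaders and $n_f\ge1$ are followers. As in [1], each follower obeys

$$\dot p_i=v_i,\qquad \dot v_i=f_i(v_i)+h_i(v_i)u_i, \tag{1}$$

where $p_i,v_i,u_i\in\mathbb R^2$, the maps $f_i,h_i$ are locally Lipschitz, $h_i$ is invertible, and $u_i$ is unconstrained. The leaders share a constant velocity. We use coordinates in which they are at rest.

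### 2.2 Graph-based Sensing Framework

A *configuration* $p$ assigns distinct points to the agents. Agents $i,j$ are *linked* if $\|p_{ij}\|<\lambda$. A *flex* of a set of links is a family of vectors $q_i\in\mathbb R^2$ such that

$$q_j-q_i\parallel p_{ij}\quad\text{for each of these links.} \tag{2}$$

Let $\mathcal B_{ff}$ be the follower block of the bearing Laplacian. For $q$ vanishing at the leaders, its quadratic form is $\sum_{\rm links}\langle p_{ij}^\perp,q_j-q_i\rangle^2/\|p_{ij}\|^2$.

**Definition 1 (Rigidity).** A configuration is *rigid* if $\det\mathcal B_{ff}\ne0$. Equivalently, the only flex of all its links that vanishes at the leaders is zero. We write $\mathcal R$ for the set of rigid configurations with the given leader positions.

The set $\mathcal R$ is open. Replacing $q_i$ by $q_i^\perp$ turns (2) into the equations of infinitesimal distance rigidity, so all results also apply to that notion with pinned leaders.

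### 2.3 Problem Formulation

**Problem 1.** Given a rational range $\lambda$ and rational configurations $p^0,p^d\in\mathcal R$, decide whether there are inputs for which $p(0)=p^0$, $p(t)\in\mathcal R$ for all $t\ge0$, and $p(t)\to p^d$.

## 3 Subproblem Formulation

We first remove the dynamics from Problem 1.

**Lemma 1.** For any initial velocities, Problem 1 is feasible if and only if $p^0$ and $p^d$ lie in the same connected component of $\mathcal R$.

*Proof.* A successful trajectory enters a ball about $p^d$ that is contained in $\mathcal R$. Conversely, a component of $\mathcal R$ is open. It therefore contains a smooth curve that leaves $p^0$ with the given velocity and comes to rest at $p^d$. Solving (1) for $u_i$ gives the inputs. ∎

Next, we describe what rigidity requires of a part of the team.

**Definition 2 (Stiff set).** A flex is *trivial* if $q_i=tp_i+c$ for some $t\in\mathbb R$ and $c\in\mathbb R^2$. A set $U$ of at least two agents is *stiff* if every flex of the links inside $U$ is trivial on $U$.

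The equations (2) inside $U$ have rank at most $2|U|-3$, with equality exactly when $U$ is stiff. In particular, a linked pair is stiff.

**Lemma 2.**

(a) A stiff set is connected, and it stays connected when one agent is deleted.

(b) A stiff set stays stiff when we add an agent that is linked to two of its members and is not collinear with them.

(c) The union of two stiff sets with two common agents is stiff.

*Proof.* If (a) fails, we obtain a nontrivial flex by translating one component in a generic direction, or by dilating one component about the deleted agent. In (b), two independent equations determine the new vector $q_i$. Part (c) holds because a trivial flex is determined by its values at two agents. ∎

**Lemma 3 (Doubled trees).** Let the agents of $U$ be distributed over the vertices of a tree, called *sites*, with one or two agents per site. Suppose that links inside $U$ join only agents of equal or adjacent sites.

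(a) If $U$ is stiff, every agent is linked to some agent of each adjacent site.

(b) Suppose that all pairs at equal or adjacent sites are linked, that every non-leaf site is double, and that no agent is collinear with the two agents of an adjacent double site. Then $U$ is stiff.

*Proof.* Suppose an agent $i$ at site $s$ has no link to an adjacent site $s'$. After deleting the other agent of $s$, if there is one, no path joins $i$ to $s'$. This contradicts Lemma 2(a). For (b), start at a double site and apply Lemma 2(b) along the tree. If there is no double site, $U$ is a linked pair. ∎

## 4 Formation Tracking with Two Leaders

Normalize $\lambda=1$ and place the leaders at $(0,0)$ and $(D,0)$. Put
$$N=\max\{1,\lfloor D\rfloor\}.$$
Every rigid configuration has a connected graph, because a component containing a follower must contain both leaders.

### 4.1 Layered Configurations

Let $O_1,\dots,O_N$ be disjoint open discs of a common small radius, centered at $(jD/(N+1),0)$. Choose the radius so that points in equal or consecutive members of the list $\{(0,0)\},O_1,\dots,O_N,\{(D,0)\}$ are within range.

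A configuration is *layered* if no three agents are collinear, every follower lies in a disc, no disc is empty, and at most one disc contains exactly one follower.

Layered configurations are rigid. If no follower is alone in its disc, the team is stiff by Lemma 2(b). If $h$ is alone, the two parts meeting at $h$ are stiff. A flex vanishing at the leaders then has $q_h$ parallel to the directions from $h$ to both leaders. Hence $q_h=0$, and so $q=0$.

**Lemma 4.** Let $S$ be a subteam consisting of the leaders and at least one follower. Suppose that $S$ is rigid on its own and has no three collinear agents. Let $Z(S)$ be the set of points that are within range of both ends of some link of $S$ and are off the line of that link. Then $Z(S)$ is open and connected, and it contains a punctured neighborhood of every follower of $S$.

*Proof.* Each link contributes two open convex half-lenses, and each half-lens has both ends of the link in its closure. If an agent has two links, a punctured neighborhood of it lies in $Z(S)$ and meets the half-lenses of all its links. Every follower has at least two links. The claim follows because the graph of $S$ is connected and has at least three vertices. ∎

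Thus, if all agents outside $S$ lie in $Z(S)$, they can be moved one at a time to arbitrary unoccupied points of $Z(S)$, without collisions or loss of rigidity.

**Lemma 5.** Every configuration in $\mathcal R$ is joined in $\mathcal R$ to a layered one.

*Proof.* *Flattening.* Perturb the followers so that all abscissae are distinct and no three agents are collinear. Then shrink all ordinates by a common factor. No link is lost, and invertible linear maps preserve (2), so rigidity is kept. Eventually two agents are linked exactly when their abscissae differ by less than 1.

Number the agents by increasing abscissa $x_i$. Consecutive agents are linked, since the graph is connected. Call a non-extreme agent $h$ a *joint* if $x_{h+1}-x_{h-1}\ge1$.

A joint is a cut vertex. It lies strictly between the leaders, since otherwise one side could be dilated about it. There is at most one joint. Indeed, two joints would divide the team into three parts with independent dilation rates, and fixing the second leader imposes only two equations on these rates.

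We have reached a *strip*, by which we mean a configuration with these properties:

- The abscissae are distinct, and consecutive agents are linked.
- The agents $i-1,i,i+1$ are pairwise linked and not collinear, except for at most one index $i=h$.
- This exceptional agent lies strictly between the leaders in the order, and its ordinate is nonzero.

Every strip is rigid, by the argument given for layered configurations.

*Removing overhangs.* Choose a follower $f$ between the leaders. If there is none, choose a follower next to them in the order.

While an extreme agent is a follower other than $f$, remove it from the strip. What remains is a strip $S$, and the removed agent lies in $Z(S)$. Use Lemma 4 to park that agent near $f$. Parked agents then follow $f$ at constant offsets. Along any compact rigid path of $S$, the agent $f$ always has two nonparallel links, so sufficiently small offsets preserve rigidity.

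If $f$ is not between the leaders, then $D<1$ and only three agents remain in the strip. Move $f$ into $O_1$ within its half-lens, and we are done. Otherwise the remaining agents are $0,\dots,k+1$, with the leaders at the ends.

*Regrouping.* If $N=1$, put all $k$ followers in one block. If $N\ge2$, every path between the leaders has at least $N+1$ links. Advancing two indices at a time and stopping at the joint gives a path with
$$\lceil h/2\rceil+\lceil(k+1-h)/2\rceil$$
links, where $h=0$ if there is no joint. Hence either $k\ge2N$, or $k=2N-1$ and $h$ is odd. In both cases, $1,\dots,k$ splits into $N$ consecutive blocks, each of size at least two except possibly $\{h\}$.

Choose increasing target abscissae with block $j$ close to the center of $O_j$. Both the current and the target abscissae satisfy the convex conditions
$$0<x_{i+1}-x_i<1,\qquad x_{i+1}-x_{i-1}<1\quad(i\ne h).$$
Interpolate linearly between them.

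For fixed abscissae, the changes of slope of the polygonal line at the followers $i\neq h$, together with the ordinate of the joint if there is one, are linear coordinates on the space of ordinates. Keep these coordinates fixed during the interpolation. If the ordinates were first shrunk enough, we obtain a path of strips. A small perturbation of its endpoint is layered. ∎

### 4.2 Classification

Suppose $N\ge2$ and $n_f=2N-1$, and let $p\in\mathcal R$. No agent is parked in the proof of Lemma 5, and the blocks are pairs together with $\{h\}$. Regard the leaders as blocks $0$ and $N+1$.

In the flattened graph, an agent of block $j$ reaches the two leaders in $j$ and $N+1-j$ links. No link can skip a block, since this would give a path between the leaders with at most $N$ links. The graph of $p$ is a subgraph of the flattened graph, so it has no such link either.

Let $U_1,U_2$ be the two parts that meet at $h$. Their rank bounds add up to $(2|U_1|-3)+(2|U_2|-3)=2n_f$, so both are stiff in $p$. By Lemma 3(a), an agent of block $j$ has hop distances $j$ and $N+1-j$ to the leaders in $p$.

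**Definition 3 (Signature).** The *signature* of $p$ consists of:

1. The hop distance of each follower from the first leader.
2. The side of the leaders' line on which $h$ lies.
3. For each $U_i$ with more than two agents, the orientations of the two triangles formed by an end of $U_i$ and the adjacent pair.
4. If $U_i$ consists of its ends $e,e'$ and a single pair $u,u'$, and $e,e'$ lie on the same side of the line $uu'$, the side of the line $ee'$ on which $u$ lies.

Pairs are ordered by their labels. If $n_f=1$, the signature is item 2 for the only follower.

**Theorem 1.** With two leaders, the following hold.

(a) If $n_f<2N-1$, then $\mathcal R$ is empty.

(b) If $n_f\ge2N$, then $\mathcal R$ is connected.

(c) If $n_f=2N-1$, two rigid configurations lie in the same component if and only if they have the same signature.

In particular, Problem 1 with two leaders is decidable in polynomial time.

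*Proof.* Part (a) follows from Lemma 5.

For (b), it suffices to connect layered configurations. Call a follower *free* if the other agents form a layered configuration. By Lemma 4, a free follower can be moved to any point in general position in any disc.

Followers in a disc with at least three occupants are free. By moving them, we can arrange that $O_2,\dots,O_N$ contain two followers each and $O_1$ contains at least two. Now every follower is free. To exchange followers $i,j$ in different discs, move $i$ to the disc of $j$, and then move $j$, which is free, to the disc that $i$ left. We can therefore reach any assignment with these occupancies, and any positions within the discs.

For (c), if $n_f=1$, then $\mathcal R$ consists of two half-lenses. Let $N\ge2$. We check that each item of the signature is locally constant.

1. A small perturbation cannot increase either hop distance, and their sum cannot fall below $N+1$.
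2. If $h$ were on the leaders' line, $U_1$ and $U_2$ could be dilated about the leaders with a common velocity at $h$.
3. If an end triangle were degenerate, the end could slide along its line, and $U_i$ would not be stiff.
4. We have $\|p_{ee'}\|\ge1$. If $u$ were on the line $ee'$, it would lie between $e$ and $e'$, and the line $uu'$ would separate them.

Conversely, consider all placements in the discs that have a given signature. First choose $h$ in a half-disc. Next choose the first agent of each pair in its disc, on the prescribed side if item 4 applies. Both sides are available, because the disc contains the midpoint of $ee'$. Finally choose the second agent of each pair, subject to item 3.

Each choice ranges over a nonempty convex set, so these placements form a connected open set. By Lemma 2, they are rigid unless two agents coincide or two consecutive pairs lie on one line. These exceptions form a closed semialgebraic set of codimension two, whose removal preserves connectedness. Lemma 5 completes the proof of (c).

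Finally, $N$ and the signature are computed by rational arithmetic and breadth-first search. ∎

## 5 Formation Tracking with Three Leaders

We reduce from the following problem. Given a graph $\Gamma=(V,E)$ and proper colorings $\chi^0,\chi^1:V\to\{1,2,3,4\}$, can $\chi^0$ be turned into $\chi^1$ by recoloring one vertex at a time, with every intermediate coloring proper?

Bonsma and Cereceda [12] proved that this problem is PSPACE-complete. They also constructed, for every $k$, a feasible instance of size $O(k^2)$ that needs $\Omega(2^k)$ recolorings.

### 5.1 Construction of the Web

Let $\sigma>0$ be a small absolute constant, to be fixed in Lemma 7. Let $K$ be the maximum of $12(|V|+|E|)$ and a sufficiently large integer depending only on $\sigma$. Put

$$\delta=K^{-5},\quad \gamma=\frac1{100K},\quad L=12K^{15},\quad M=\frac{(K+1)L}{12},\quad \varepsilon=M^{-16},\quad \lambda=1+\varepsilon.$$

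We build a plane graph, the *web*. Its vertices are called *nodes* and its straight edges *strands*. Each strand is divided into equal *steps*. The division points, including the nodes, are the *sites*. Two sites are adjacent if a step joins them.

**Frame.** The leaders are
$$A=(-20M,0),\qquad B=(20M,0),\qquad C=(0,48M).$$
The frame consists of the sides of this triangle, the chord from $(-15M,12M)$ to $(15M,12M)$, and the two vertical segments from the base to the chord at $x=\pm6M$. All its steps have length 1. This is possible because the slanted sides have directions $(\pm5,12)/13$. The frame encloses the square $[-6M,6M]\times[0,12M]$.

**Grid.** The *crossings* are the nodes $(-6M+aL,\,kL)$ for $1\le a,k\le K$. Neighboring crossings are joined by strands of $L$ steps, forming $K$ rows and $K$ columns.

Among columns $2,\dots,K-1$, reserve for each $v\in V$ seven consecutive columns named
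$$v_1,\ s_v,\ v_2,\ r_v,\ v_3,\ s'_v,\ v_4,$$
followed by two unnamed columns. Assign an interval $[\alpha_a,\beta_a]$ to each column $a$ as follows.

| Column | $v_1,\dots,v_4$ | $s_v,s'_v$ | $r_v$ | $1$ and $K$ | all others |
|---|---|---|---|---|---|
| Interval | $[0,1]$ | $[-1,1]$ | $\{1/8\}$ | $\{\gamma\}$ | $\{0\}$ |

**Attachments.** Join each end crossing of each row and column to the facing side of the square by a strand of $L+1$ steps. This strand ends at a frame site, which becomes a node. The site lies
$$t=\Big\lfloor\sqrt{(L+1)^2-(L+\mu)^2}\Big\rfloor$$
units to the right of, or above, the foot of the perpendicular. Here $\mu=\sigma\beta_a+\delta$ at the bottom of column $a$, $\mu=-\sigma\alpha_a+\delta$ at its top, and $\mu=\delta$ at both ends of a row.

Since $t=O(\sqrt L)$, every bounded $w$ satisfies

$$\sqrt{(L+1)^2-(t+w)^2}=L+\mu+O(L^{-1/2}). \tag{3}$$

Thus this strand reaches a distance of about $L+\mu$ from the side, and the error is $o(\delta)$ as $K\to\infty$.

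**Gadgets.** We declare some crossings to be *hinges*. Rows are used in the following order from bottom to top, with a blank row between any two gadgets. Unused rows are also blank.

1. For each edge $uv\in E$ and each color $c$, a *conflict gadget* occupies two consecutive rows. Let $a<b$ be the columns $u_c,v_c$, and let $g,g+1$ be columns between them with interval $\{0\}$. The lower row has hinges in columns $a,g,g+1,K$. The upper row has hinges in columns $1,g,g+1,b$. The strands of columns $g$ and $g+1$ between these rows are called *posts*.
2. For each $v$, two *averaging gadgets* occupy one row each. Their hinges are in columns $v_1,s_v,v_2$ and $v_3,s'_v,v_4$, respectively.
3. For each $v$, a further averaging gadget has hinges in columns $s_v,r_v,s'_v$.

The first and last hinges of a row are *outer*, and the others are *inner*.

**Cuts.** A *cut* is a set of three consecutive sites on a strand. Let $C_A,C_B$ be the sites next to $C$ on $CA$ and $CB$. We place the following cuts.

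- On $CA$, one cut starts at $A$, and another starts at $C_A$ and runs away from $C$.
- On each of the two strands at $B$, one cut starts at $B$.
- One cut lies in the middle of a strand on the top side of the square.
- One cut lies in the middle of a strand of each blank row.
- One cut lies on each column strand other than a post, including the attachment strands. It starts at the hinge if the strand has one, and otherwise lies in the middle. No such strand has two hinges.

**Agents.** Place one agent at each of $A,B,C,C_A,C_B$, at each hinge, and at each site of a cut. Place two agents at every other site. All agents except $A,B,C$ are followers, and $n=O(K^{17})$.

A pair of agents is *permitted* if their sites are equal or adjacent, or if the pair is $\{C_A,C_B\}$. A configuration is *tidy* if all its links are permitted. Sites serve only as reference points. Nothing in Problem 1 requires an agent to remain near its site.

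### 5.2 Rigidity of the Web

Delete $B$, $C$, $C_A$ and the middle site of every cut. Then split the web at each hinge, keeping a copy of the hinge in each incident part. The resulting *pieces* are trees whose non-leaf sites are double.

One piece, the *ground* $F$, contains the rest of the frame, the blank rows, and the parts of rows leading to the outer hinges. The other pieces are *beams*, each containing exactly two hinges. A beam is either a post or the part of a row between consecutive hinges. The stubs of the cut column strands belong to the pieces to which they are attached.

An averaging gadget has one inner hinge and two beams. A conflict gadget has four inner hinges and eight beams. The *system* of a gadget has the unknowns $q_i$ at its inner hinges, has $q_i=0$ at its outer hinges, and imposes (2) on the two hinges of each beam. It is therefore a square linear system.

**Lemma 6.** Let $p$ be tidy.

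(a) If $p$ is rigid, then every agent is linked to some agent of each adjacent site, and every gadget system is nonsingular.

(b) Suppose that all permitted pairs are linked, all pieces are stiff, and all gadget systems are nonsingular. If no cut is collinear and neither $A,C,C_B$ nor $C,C_A,C_B$ are collinear, then $p$ is rigid.

*Proof.* (a) Let $J$ be the number of cuts and $I$ the number of inner hinges, so that there are $2I$ beams. Every link lies inside a piece, lies in the triangle $CC_AC_B$, or is incident to the middle agent of a cut. Hence the rank of (2) is at most

$$(2|F|-3)+3+2J+\sum_{\text{beams }U}(2|U|-3)=2\Big(|F|+J+I+\sum_U(|U|-2)\Big)=2n_f.$$

In the last equality, $|F|$ counts the followers of $F$ together with $C_A$.

Rigidity forces equality in every term. So all pieces are stiff and all the remaining $3+2J$ links are present. Lemma 3(a) gives the first claim.

Suppose that a gadget system has a nonzero solution. Extend it to each beam of the gadget by a trivial flex, and by zero to all other agents except the middles of cuts. This shows that the equations not involving those middles have rank less than $2(n_f-J)$. There are only $2J$ further equations, which contradicts rigidity.

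(b) A flex vanishing at the leaders has the form $q_i=t(p_i-A)$ on $F$, and the link $CC_B$ forces $t=0$. The flex then vanishes successively at $C_A$, at the inner hinges, on the beams, and at the middles of the cuts. ∎

### 5.3 Confinement

The *height* $z$ of a hinge agent is its vertical displacement from its site, divided by $\sigma$.

**Lemma 7.** If $\sigma$ is small enough, every tidy rigid configuration has the following properties.

(a) Each agent at a crossing of column $a$ has horizontal displacement in $[-2\delta,2\delta]$ and vertical displacement in $[\sigma\alpha_a-2\delta,\ \sigma\beta_a+2\delta]$.

(b) Two hinges in the same column satisfy $z_{\rm upper}\le z_{\rm lower}+\delta$.

(c) Every pair that is not permitted is at distance at least $1.05$.

Consequently, a path in $\mathcal R$ that starts at a tidy configuration stays tidy.

*Proof.* The implied constants in this proof do not depend on $\sigma$. By Lemma 6(a), starting from any agent, we can follow any path of the web using one link per step.

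*The frame.* Consider a straight frame segment of $m$ steps. Suppose that the agents at its ends are within $e$ of their sites, where $m\varepsilon\le e\le1$. An agent $j$ steps from one end is within $j+2e$ of that end site and within $m-j+2e$ of the other. It is therefore within $O(\sqrt{me})$ of its own site.

Apply this to the sides of the triangle with $e=52M\varepsilon$, then to the chord, and then to the two vertical segments. Every frame agent is within $O(M\varepsilon^{1/8})=O(1/M)$ of its site.

*The crossings.* Follow the row and the column of a crossing agent to the four sides of the square. This shows that each coordinate of its displacement has absolute value at most 2.

We may now apply (3). An agent at an end crossing is at distance at most $L+\mu+O(L^{-1/2})$ from the facing side. Each further step adds at most $1+\varepsilon$ to this distance. Using all four sides proves (a). Following a column from one hinge to a higher one gives $\sigma(z_{\rm upper}-z_{\rm lower})\le12M\varepsilon$, which proves (b).

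*The strands.* A strand of $m$ steps has length $m+O(\sigma)$, and its end agents are within $O(\sigma)$ of their sites. Every agent of the strand lies on a chain of $m$ links between end agents.

Each link of this chain advances by at most $1+\varepsilon$ along the strand, and the total advance is $m+O(\sigma)$. Hence any $j$ consecutive links advance by $j+O(\sigma)$. In particular, each link vector is within $O(\sqrt\sigma)$ of the step vector. An agent $j$ steps from the nearest node is therefore within $O(\sqrt\sigma)(j+1)$ of its site, and its displacement along the strand is $O(\sigma)$.

*Separation.* Agents at distinct nonadjacent sites of one strand are at distance at least $2-O(\sigma)$.

Now take two sites on no common strand, other than the pair $C_A,C_B$, and let $d$ be their distance. Strands without a common node are at least $L/2$ apart. At every node except $C$, the cosine of the angle between two strands is at most $5/13$, and at $C$ it is $119/169$. The law of cosines gives $d\ge4/\sqrt{13}>1.1$.

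If the two sites are $j$ and $j'$ steps from their nearest nodes, we also have $d\ge c_0\max\{j,j'\}$ for an absolute constant $c_0>0$. This holds because the frame has a fixed shape and the grid cells are nearly square. The distance between the two agents is thus at least
$$d-O(\sqrt\sigma)(j+j'+2)\ge d\,(1-O(\sqrt\sigma)).$$
We fix $\sigma$ so small that (c) follows.

Along a path in $\mathcal R$, the least distance between a non-permitted pair is continuous. By (c), it never lies in $(\lambda,1.05)$. This proves the last claim. ∎

From now on, implied constants may depend on $\sigma$.

### 5.4 Singular Positions as Constraints

**Lemma 8.** On tidy configurations satisfying Lemma 7(a), each gadget system is singular exactly when a continuous function $\Delta$ vanishes. For an averaging gadget,

$$\Delta=\tfrac12(z_{\rm left}+z_{\rm right})-z_{\rm middle}+O(\delta). \tag{4}$$

For a conflict gadget whose hinges in columns $a,b$ have heights $z_a,z_b$,

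$$\Delta=\frac{\gamma^2}{(g-1)(K-g-1)}-\frac{z_az_b}{(g-a)(b-g-1)}+O(\delta). \tag{5}$$

*Proof.* An averaging system is singular exactly when its three hinges are collinear. Their columns are equally spaced, so a constant multiple of their signed area has the form (4).

For a conflict gadget, write $q_i=(\xi_i,\sigma\eta_i/L)$. A beam in a row with slope $\sigma m/L$ gives the equation $\eta_j-\eta_i=m(\xi_j-\xi_i)$. A post gives $\xi_j-\xi_i=O(\delta)(\eta_j-\eta_i)$. Up to errors $O(\delta)$, the values of $m$ from left to right are

$$-\frac{z_a}{g-a},\ 0,\ \frac{\gamma}{K-g-1}\quad\text{(lower row)},\qquad -\frac{\gamma}{g-1},\ 0,\ \frac{z_b}{b-g-1}\quad\text{(upper row)}.$$

The entries of this $8\times8$ system are bounded, so dropping the errors changes its determinant by $O(\delta)$.

Without the errors, each post has a common value of $\xi$ at its two ends. Call these values $\xi$ and $\xi'$. Eliminating the four unknowns $\eta_i$, with unit pivots, leaves

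$$\frac{z_a}{g-a}\,\xi+\frac{\gamma}{K-g-1}\,\xi'=0,\qquad \frac{\gamma}{g-1}\,\xi+\frac{z_b}{b-g-1}\,\xi'=0.$$

Up to sign, the determinant is (5). ∎

We now encode colorings. Let $x=(x_{v,c})$ be nonnegative, with

$$\sum_c x_{v,c}=1\quad(v\in V),\qquad x_{u,c}\,x_{v,c}=0\quad(uv\in E,\ 1\le c\le4). \tag{6}$$

Give column $v_c$ the value $x_{v,c}$. Give $s_v$ and $s'_v$ the values
$$\tfrac12(x_{v,1}+x_{v,2})-\tfrac1{32}\qquad\text{and}\qquad \tfrac12(x_{v,3}+x_{v,4})-\tfrac1{32}.$$
Give every other column the single value in its interval. Denote the value of column $a$ by $\zeta_a\in[\alpha_a,\beta_a]$, and define a configuration $p(x)$ as follows.

1. Leave the frame sites fixed, and displace every crossing of column $a$ by $(-a/L,\ \sigma\zeta_a)$.
2. Space the other sites of each strand equally between its ends, and put the agents at these points.
3. Shift the second agent of each double site, and the middle agent of each cut, by $(\varepsilon/10,\varepsilon/10)$.

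**Lemma 9.** The configuration $p(x)$ is tidy and rigid, and $\Delta>0$ for every gadget.

*Proof.* All steps have length at most 1 before the last shift. Indeed, column strands between crossings have length $L$. Row strands between crossings have squared length at most $(L-1/L)^2+4\sigma^2<L^2$. For the attachment strands, the claim follows from (3), since $K/L+L^{-1/2}=o(\delta)$.

Also $\|C_A-C_B\|=10/13$. Hence all permitted pairs are linked after the shift. Every agent is within $O(\sigma)$ of its original site, so the separation estimate in Lemma 7 shows that $p(x)$ is tidy.

No strand is parallel to $(1,1)$. Thus no cut is collinear, and every piece is stiff by Lemma 3(b). The expression (4) is at least $1/32-O(\delta)$. By (6), the expression (5) is at least $10^{-4}K^{-4}-O(K^{-5})$. Both are positive, and Lemma 6(b) gives rigidity. ∎

### 5.5 Complexity of Formation Tracking

**Theorem 2.**

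(a) For every fixed $n_l\ge3$, Problem 1 is PSPACE-complete.

(b) There is a constant $c>0$ such that, for infinitely many $n$, some feasible instance with three leaders and $n$ agents has no path from $p^0$ to $p^d$ in $\mathcal R$ of length less than $2^{n^c}$.

(c) Both conclusions also hold for instances in which the leaders form a stiff set, if their number is unrestricted.

*Proof.* *Hardness.* Identify a coloring with its indicator vector, which satisfies (6). Put $p^0=p(\chi^0)$ and $p^d=p(\chi^1)$. These configurations are rational and computable in polynomial time.

Suppose that two proper colorings differ at one vertex. The segment between their indicator vectors satisfies (6), so Lemma 9 gives a rigid path between the corresponding configurations. A recoloring sequence therefore gives a path from $p^0$ to $p^d$ in $\mathcal R$.

Conversely, take any such path. It stays tidy by Lemma 7. Every $\Delta$ starts positive and never vanishes, by Lemmas 6 and 9, so it stays positive.

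Let $y_{v,c}$ be the height of the hinge of column $v_c$ in its averaging gadget. Apply (4) to the gadget containing $r_v$. Then pass down the columns $s_v,s'_v$ using Lemma 7(b), and apply (4) to the other two averaging gadgets of $v$. This gives

$$\frac14\sum_c y_{v,c}\ge\frac18-O(\delta),\qquad\text{so}\qquad \max_c y_{v,c}\ge0.12. \tag{7}$$

Call color $c$ *active* at $v$ if $y_{v,c}>0.1$. Suppose that $c$ is active at both ends of an edge. The corresponding conflict gadget lies below the averaging gadgets, so Lemma 7(b) gives $z_a,z_b\ge0.1-\delta$ there. Then (5) is at most
$$10^{-4}K^{-2}-10^{-2}K^{-2}+O(K^{-5})<0,$$
a contradiction. Hence every choice of one active color per vertex is a proper coloring.

Divide the path into finitely many arcs, on each of which every agent stays within $\sigma/100$ of its starting position. At the start of each arc, choose for every $v$ a color with $y_{v,c}\ge0.12$. These colors stay active throughout the arc.

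The choices for consecutive arcs are active simultaneously at their common endpoint. We can therefore pass from one to the next, one vertex at a time, through proper colorings. The only active choice at $p^0$ is $\chi^0$, and the only one at $p^d$ is $\chi^1$. We have obtained a recoloring sequence.

By Lemma 1, Problem 1 is PSPACE-hard with three leaders. Further leaders can be placed far outside the triangle, where by Lemma 7 no follower ever comes within range of them.

*Membership.* Introduce the variables $w_{ij}=\max\{0,\lambda^2-\|p_{ij}\|^2\}$. Each is specified by the conditions

$$w_{ij}\ge0,\qquad w_{ij}\ge\lambda^2-\|p_{ij}\|^2,\qquad w_{ij}\,(w_{ij}-\lambda^2+\|p_{ij}\|^2)=0.$$

Let $Q(p,w)$ be the matrix of the form $\sum_{i<j}w_{ij}\langle p_{ij}^\perp,q_j-q_i\rangle^2$ on the follower coordinates. Add a matrix variable $X$ and the conditions $Q(p,w)X=\mathrm{Id}$ and $\|p_{ij}\|^2>0$ for $i\ne j$.

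The resulting set is homeomorphic to $\mathcal R$. It is defined by polynomially many conditions of degree at most four, and $p^0,p^d$ lift to rational points of polynomial size. Whether two given points of such a semialgebraic set lie in the same component is decidable in polynomial space [13]. This proves (a).

*Length.* A path of length $\ell$ can be divided as above into at most $1+100\ell/\sigma$ arcs. It therefore yields a sequence of $O(|V|(1+\ell))$ recolorings. For the instances of [12] that need $\Omega(2^k)$ recolorings, we have $n=k^{O(1)}$ and $\ell=\Omega(2^k/k^2)$. This proves (b).

*Stiff leaders.* Delete everything outside the square and omit the cut on its top side. Declare all agents on its sides to be leaders, placed as in $p(x)$. They form a stiff set by Lemma 2(b).

The ground is replaced by trees $U$, each rooted at a site with two leaders. On the follower coordinates, the equations of such a tree have rank at most $2(|U|-2)$, with equality exactly when $U$ is stiff. The rank bounds in Lemma 6 again add up to $2n_f$. The frame is now fixed, and the rest of the proof is unchanged. This proves (c). ∎

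**Remark 1.** In [1], agents at distance exactly $\lambda$ are also linked. The hardness and length bounds hold under that convention too. The confinement argument uses only that links have length at most $\lambda$, and all links of $p(x)$ are strictly shorter than $\lambda$.

## 6 Results & Discussions

By Theorem 2(c), the initial rigidity assumption of [1] does not by itself make the tracking problem solvable. Unless P = PSPACE, no condition that can be checked in polynomial time is both necessary and sufficient for solvability.

Theorem 2(b) needs no complexity assumption. With speeds bounded by a constant, no controller can bring every feasible three-leader instance to its target in polynomial time, even if it is centralized and knows the whole configuration.

With two leaders, Theorem 1 gives a design rule. A team with at least $2\max\{1,\lfloor D/\lambda\rfloor\}$ followers can pass between any two rigid formations, and no smaller number for which rigid formations exist has this property.

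*Comparison with existing works.* The methods of [1, 3–7] construct controllers, whereas our results concern the existence of a trajectory under any controller. PSPACE-hardness is known for planar linkages [8] and for connectivity-preserving path planning on graphs [9]. In those problems, the bars or the movement and communication graphs are part of the input. Here the plane is empty and no individual link is prescribed, so the mechanism must be enforced by rigidity alone.

Two ingredients of our construction are classical. Fixing points by taut cables goes back to the spider webs of [10]. The gadgets are small Assur graphs [11], used here close to their singular positions.

## 7 Conclusion

For planar point robots with a common sensing range, the feasibility of rigidity-preserving formation tracking is decidable in polynomial time with two leaders and is PSPACE-complete with three.

Our hard instances have very little spare range and contain agents that are very close together. We do not know whether hardness persists when the range is enlarged by a constant factor, or when robots must keep a separation comparable to the range. The three-dimensional problem also remains open.
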